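\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Hat{\widehat}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\ow{\bar{w}}
\def\O{\Omega}
\def\h{\hfill\square}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Limiting Subgradients of Minimal Time Functions:\\ Exact Conditions for the Enlargement Formula}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Consider a minimal time function on a Banach space, with a closed target and a closed bounded convex dynamics $F$. Under two continuity assumptions, a formula of Mordukhovich--Nam and Nam--Cuong expresses its one-sided limiting subdifferential outside the target through normals to an enlargement of the target. We determine the dynamics for which this formula is valid. It holds for all continuous minimal time functions if and only if $F$ is a limited set. It holds for all closed targets if and only if, in addition, every maximizing sequence of every continuous linear functional with positive supremum over $F$ has a convergent subsequence. A counterexample is constructed for each dynamics that violates these conditions. Consequently, continuity of the minimal time function can be dropped for all limited dynamics exactly when the space has the Gelfand--Phillips property. We also show that the constant and the range of $\ve$ obtained by Nam and Cuong for $\ve$-Fr\'echet subgradients cannot be improved for general norms.\\[1ex]
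{\bf Key words.} minimal time function, limiting subdifferential, enlargement, limited set, Gelfand--Phillips space.\\
{\bf AMS subject classifications.} 49J52, 49J53, 46B20}

\section{Introduction}

Subgradients of a function and normals to its sublevel sets are closely related, and variational analysis often uses one to compute the other. For distance functions and their generalizations this relation takes the form of exact formulas. Much work has gone into weakening the assumptions behind these formulas, and it is natural to ask where this process must stop.

Let $X$ be a real Banach space. A \emph{target} is a nonempty closed set $\O\subset X$, and a \emph{dynamics} is a nonempty closed bounded convex set $F\subset X$ other than $\{0\}$. The minimal time function and the enlargements of the target are
\begin{equation*}
T_\O(x):=\inf\{t\geq0\mid (x+tF)\cap\O\neq\emptyset\},\qquad \O_r:=\{x\in X\mid T_\O(x)\leq r\}.
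\end{equation*}
Let $\sigma_F$ be the support function of $F$, and let $S^*:=\{x^*\in X^*\mid\sigma_F(-x^*)=1\}$. Our subject is the \emph{enlargement formula}
\begin{equation}\label{E}
\partial_\geq T_\O(\ox)=N(\ox;\O_r)\cap S^*,\qquad 0<r:=T_\O(\ox)<\infty,
\end{equation}
where $\partial_\geq$ is the one-sided limiting subdifferential and $N$ is the limiting normal cone.

The Fr\'echet counterpart of \eqref{E} was studied in \cite{CW,HNg} when $0$ is interior to $F$, and in \cite{JH} under calmness. Sun and He \cite{SH} showed that it needs neither assumption. One-sided limiting subgradients were introduced for distance functions by Mordukhovich and Nam \cite{MN05}, who treated minimal time functions in \cite{MN11}. The result closest to ours is \cite[Theorem~5.4]{NC}, in which Nam and Cuong improve \cite[Theorem~6.5]{MN11} by removing calmness. It retains two assumptions: $T_\O$ is continuous around $\ox$, and $\sigma_F$ is sequentially weak$^*$ continuous at the negatives of the elements of $N(\ox;\O_r)\cap S^*$. Limiting subgradients for more general minimal time problems are studied in \cite{IT,NQ}. As far as we know, the dynamics for which \eqref{E} holds have not been characterized.

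We give such a characterization, both with and without continuity. Unless it is void, the weak$^*$ continuity assumption says that $F$ is a \emph{limited} set. Theorem~\ref{main1} shows that limitedness is necessary and sufficient for \eqref{E} to hold for all continuous minimal time functions. Our main result, Theorem~\ref{main2}, shows that \eqref{E} holds for all targets if and only if $F$ is limited and satisfies a compactness condition on maximizing sequences, which we call $(\alpha_+)$. The answer is the same if $\O_r$ is replaced by its closure. In Gelfand--Phillips spaces, which include all separable and all reflexive spaces, both characterizations reduce to compactness of $F$. Every other Banach space contains a limited dynamics for which continuity cannot be dropped, and also a noncompact dynamics for which \eqref{E} always holds (Theorem~\ref{main3}). We begin, in Section~3, by showing that the estimate for $\ve$-Fr\'echet subgradients behind the theorem of Nam and Cuong is optimal for general norms.

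We write $\B$ and $\B^*$ for the closed unit balls of $X$ and $X^*$, $\B(x;\delta):=x+\delta\B$, and $\cl A$ for the norm closure of $A$. Further, $\|F\|:=\sup_{f\in F}\|f\|$ and $g^+:=\max\{g,0\}$. Unless stated otherwise, $\ox$ and $r$ are as in \eqref{E}.

\section{Preliminaries}

This section fixes the terminology and collects the tools needed later. General references are \cite{BZ,M} for variational analysis and \cite{DGZ,D} for Banach spaces.

Let $\ve\geq0$, let $g\colon X\to(-\infty,\infty]$ be finite at $x$, and let $x\in A\subset X$. The $\ve$-Fr\'echet subgradients and the $\ve$-normals at $x$ form the sets
\begin{align*}
\Hat\partial_\ve g(x)&:=\Big\{x^*\in X^*\;\Big|\;\liminf_{u\to x}\frac{g(u)-g(x)-\la x^*,u-x\ra}{\|u-x\|}\geq-\ve\Big\},\\
\Hat N_\ve(x;A)&:=\Big\{x^*\in X^*\;\Big|\;\limsup_{u\to x,\,u\in A}\frac{\la x^*,u-x\ra}{\|u-x\|}\leq\ve\Big\}.
\end{align*}
The subscript is omitted when $\ve=0$. The cone $N(x;A)$ consists of the weak$^*$ limits of sequences $x_k^*\in\Hat N_{\ve_k}(x_k;A)$ with $\ve_k\to0$, $x_k\in A$ and $x_k\to x$. The set $\partial_\geq g(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\Hat\partial_{\ve_k}g(x_k)$ with $\ve_k\to0$, $x_k\to x$, $g(x_k)\to g(x)$ and $g(x_k)\geq g(x)$. The function $g$ is \emph{calm} at $x$ if $|g(u)-g(x)|\leq\kappa\|u-x\|$ for some $\kappa$ and all $u$ near $x$.

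We use the following direct consequences of the definitions without comment.
\begin{itemize}
\item $\Hat N_\ve(x;A)=\Hat N_\ve(x;\cl A)$ for $x\in A$. If $x^*$ belongs to this set and $x+tv\in\cl A$ for all small $t>0$, then $\la x^*,v\ra\leq\ve\|v\|$.
\item If an affine function with slope $y^*$ majorizes $g$ near $x$ and agrees with it at $x$, then $\Hat\partial_\ve g(x)\subset y^*+\ve\B^*$.
\item If $T_\O(x)=r$, then $\Hat\partial_\ve T_\O(x)\subset\Hat N_\ve(x;\O_r)$.
\end{itemize}

A bounded subset of $X$ is \emph{limited} if every weak$^*$ null sequence in $X^*$ tends to zero uniformly on it. Compact sets are limited, and so are sums, scalar multiples and closed convex hulls of limited sets. One calls $X$ a \emph{Gelfand--Phillips space} if all its limited sets are relatively compact. Separable and reflexive spaces have this property, while $\ell_\infty$ does not; see \cite{BD}. The next lemma is elementary.

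\begin{Lemma}\label{lim}
If $\sigma_F$ is sequentially weak$^*$ continuous at one point, then $F$ is limited. If $F$ is limited, then $\sigma_F$ is sequentially weak$^*$ continuous on $X^*$.
\end{Lemma}
{\bf Proof.} Let $x^*$ be a point of sequential weak$^*$ continuity and let $y_k^*\xrightarrow{w^*}0$. For $t>0$,
\[
t\,\sigma_F(\pm y_k^*)\leq\sigma_F(x^*\pm ty_k^*)+\sigma_F(-x^*).
\]
Dividing by $t$, letting $k\to\infty$ and then $t\to\infty$, we get $\sup_{f\in F}|\la y_k^*,f\ra|\to0$. The second assertion follows from $|\sigma_F(x^*)-\sigma_F(y^*)|\leq\sup_{f\in F}|\la x^*-y^*,f\ra|$. $\h$

\begin{Definition}
Given $x^*\in S^*$, a sequence $(f_n)$ in $F$ is \emph{maximizing} for $-x^*$ if $\la-x^*,f_n\ra\to1$. The dynamics $F$ has \emph{property $(\alpha_+)$} if, for every $x^*\in S^*$, every such sequence has a norm convergent subsequence.
\end{Definition}

This is Rolewicz's property $(\alpha)$ from \cite{R,KR}, required only of functionals with positive supremum over $F$. Compact dynamics have it, and so does the unit ball of any uniformly convex closed subspace of $X$.

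As in \cite{MN11}, put $S_\ve^*:=\{x^*\in X^*\mid |\sigma_F(-x^*)-1|\leq\ve\|F\|\}$. Replacing $F$ by the dynamics $[0,1]F$ does not change $T_\O$, $\|F\|$, $\spn F$, or $S_\ve^*$ for $\ve\|F\|<1$. It also has no effect on limitedness or on $(\alpha_+)$. \emph{We may therefore assume $0\in F$, and we do so through the proof of Theorem~\ref{main2}.} The following facts are standard; compare \cite{MN11}.

\begin{Proposition}\label{basic} Let $s,t\geq0$ and $x\in X$.\\[0.5ex]
{\rm\bf(i)} $T_\O(x-tf)\leq T_\O(x)+t$ for all $f\in F$.\\
{\rm\bf(ii)} If $T_\O(x)<s+t$, then $x+tf\in\O-sF\subset\O_s$ for some $f\in F$. In particular, $\O-sF$ is dense in $\O_s$.\\
{\rm\bf(iii)} Let $p:=c+\la x^*,\cdot\ra$ with $c\in\R$ and $x^*\in S^*$. If $p\leq0$ on $\O$, then $T_\O\geq p$. If $\O=\{p\leq0\}$, then $T_\O=p^+$.\\
{\rm\bf(iv)} If $0<T_\O(x)<\infty$, then $\Hat\partial_\ve T_\O(x)\subset S_\ve^*$.
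\end{Proposition}
{\bf Proof.} Convexity of $F$ gives (i). In (ii), since $0\in F$, there is $f\in F$ with $x+(s+t)f\in\O$. Assertion (iii) follows from $\inf_{f\in F}p(x+tf)=p(x)-t$. For (iv), let $x^*\in\Hat\partial_\ve T_\O(x)$. Testing the definition at $x-tf$ and using (i) gives $\sigma_F(-x^*)\leq1+\ve\|F\|$. For small $t>0$, (ii) provides $f_t\in F$ with $T_\O(x+tf_t)\leq T_\O(x)-t+t^2$. Testing at $x+tf_t$ gives $\sigma_F(-x^*)\geq1-\ve\|F\|$. $\h$

\medskip
We also rely on the following published theorems.
\begin{itemize}
\item[(T1)] A closed bounded convex subset of $X$ on which every $x^*\in X^*$ attains its supremum is weakly compact (James \cite{J}).
\item[(T2)] Every weakly compact subset of $X$ lies in the image of a bounded set under a bounded linear operator from a reflexive space into $X$ (Davis, Figiel, Johnson and Pe\l czy\'nski \cite{DFJP}).
\item[(T3)] Every reflexive space has an equivalent norm whose square is Fr\'echet differentiable (Troyanski). Every separable space has an equivalent \emph{Kadec--Klee} norm, that is, one for which weak convergence of a sequence and convergence of its norms to the norm of the limit imply norm convergence (Kadec). See \cite{DGZ}.
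\item[(T4)] If $\dim X=\infty$, then $\B$ is not limited (Josefson and Nissenzweig; see \cite[Chapter~XII]{D}). Every sequence in a limited set has a weakly Cauchy subsequence (Bourgain and Diestel \cite{BD}).
\item[(T5)] Let $g$ be lower semicontinuous and bounded below on a Banach space, let $\lambda>0$, and let $g(0)<\inf g+\lambda^2$. Then there are $\bar z$ with $\|\bar z\|\leq\lambda$, points $z_i$ with $\|z_i-\bar z\|\leq\lambda$, and $\mu_i\geq0$ with $\sum_{i=1}^\infty\mu_i=1$, such that $\bar z$ minimizes $g+\sum_i\mu_i\|\cdot-z_i\|^2$ (Borwein and Preiss; see \cite[Theorem~2.5.3]{BZ}).
\end{itemize}

\section{$\ve$-Fr\'echet Subgradients of Minimal Time Functions}

Here we show that \cite[Theorem~5.2]{NC} is optimal. The proposition below restates that theorem with the infimum of the constants produced by its proof. We need the explicit constant later, so we include a short derivation.

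\begin{Proposition}[Nam--Cuong]\label{eps}
Let $0\leq2\ve\|F\|<1$ and $x^*\in\Hat N_\ve(\ox;\O_r)\cap S_\ve^*$. Then
\[
x^*\in\Hat\partial_{\ell\ve}T_\O(\ox),\qquad\text{where}\quad\ell:=\frac{1+2\|x^*\|\|F\|}{1-2\ve\|F\|}.
\]
\end{Proposition}
{\bf Proof.} Fix $c>\ell\ve$ and choose $\theta>\ve$ with $\theta\big(1+2(\|x^*\|+c)\|F\|\big)<c$. Suppose there are arbitrarily small $u\neq0$ such that
\[
T_\O(\ox+u)<r+\tau,\qquad\tau:=\la x^*,u\ra-c\|u\|.
\]
Note that $|\tau|\leq(\|x^*\|+c)\|u\|$. There is $f\in F$ with
\[
\ox+u+\tau f\in\O_r\quad\text{and}\quad\tau\la-x^*,f\ra\leq\tau+\theta|\tau|\|F\|.
\]
For $\tau\geq0$ this follows from Proposition~\ref{basic}(ii). For $\tau<0$, take any $f\in F$ with $\la-x^*,f\ra\geq1-\theta\|F\|$ and use Proposition~\ref{basic}(i). When $u$ is small, the definition of $\ve$-normals yields
\[
c\|u\|=\la x^*,u+\tau f\ra+\tau\la-x^*,f\ra-\tau\leq\theta\|u\|+2\theta|\tau|\|F\|<c\|u\|.
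\]
This contradiction shows that $x^*\in\Hat\partial_cT_\O(\ox)$ for every $c>\ell\ve$. $\h$

\begin{Example}\rm
Let $X=\R^2$ with the norm $|s|+|t|$, and let $F:=\{0\}\times[-1,0]$, so that $\|F\|=1$. For a continuous $\varphi$ with $\varphi(0)=0$, the target $\O:=\{(s,t)\mid1+t+\varphi(s)\leq0\}$ has $T_\O(s,t)=(1+t+\varphi(s))^+$. Take $\ox=0$ and $r=1$. Given $a\geq1$ and $0<\ve\leq1/2$, the functional $x^*:=(a,1-\ve)$ belongs to $S_\ve^*$ and has norm $a$.

If $\ve<1/2$, let $\varphi(s):=ms$ with $m:=(a+\ve)/(1-2\ve)$. Then $x^*$ is at distance $\ve$ from the normal $(a+\ve,1-2\ve)$ to $\O_1$, so $x^*\in\Hat N_\ve(0;\O_1)$. Moreover, $x^*\in\Hat\partial_\gamma T_\O(0)$ if and only if
\[
\gamma\geq\|(m,1)-x^*\|=\frac{(1+2a)\ve}{1-2\ve}=\ell\ve.
\]
Thus $\ell$ cannot be lowered, and its dependence on $\|x^*\|$ cannot be removed.

If $\ve=1/2$, let $\varphi(s):=s^{1/3}$. Then $(a,0)$ is a Fr\'echet normal to $\O_1=\{s\leq-t^3\}$ at $0$, so again $x^*\in\Hat N_\ve(0;\O_1)$. However, $\Hat\partial_\gamma T_\O(0)=\emptyset$ for every $\gamma\geq0$. Thus no constant works when $2\ve\|F\|=1$.
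\end{Example}

\section{Limiting Subgradients and Limited Dynamics}

We next identify the role of weak$^*$ continuity in \eqref{E}. The first proposition follows the argument of \cite[Theorem~5.4]{NC}, with the appeal to continuity of $T_\O$ removed.

\begin{Proposition}\label{lower}
If $F$ is limited, then $N(\ox;\O_r)\cap S^*\subset\partial_\geq T_\O(\ox)\subset S^*$ for every target $\O$.
\end{Proposition}
{\bf Proof.} The second inclusion follows from Proposition~\ref{basic}(iv) and Lemma~\ref{lim}. For the first, let $x^*\in S^*$ be the weak$^*$ limit of $x_k^*\in\Hat N_{\ve_k}(x_k;\O_r)$, where $x_k\to\ox$ and $\ve_k\to0$. Since $\sigma_F(-x_k^*)\to1$, we may rescale and assume $x_k^*\in S^*$. If $T_\O(x_k)<r$, then $x_k-tF\subset\O_r$ for small $t>0$, which gives $1=\sigma_F(-x_k^*)\leq\ve_k\|F\|$. Hence $T_\O(x_k)=r$ for large $k$. The sequence $(x_k^*)$ is bounded, so Proposition~\ref{eps} gives $x_k^*\in\Hat\partial_{\ve_k'}T_\O(x_k)$ with $\ve_k'\to0$. $\h$

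\medskip
Without limitedness, both inclusions in \eqref{E} can fail, whatever the space and the dynamics. We use an envelope of affine functions with weak$^*$ convergent slopes. Such envelopes are a familiar way to separate G\^ateaux from Fr\'echet differentiability; see \cite{BFa}, and \cite{B} for the connection with limited sets.

\begin{Theorem}\label{ex1}
Suppose that $F$ is not limited, and let $x^*\in S^*$. There is a target $\O$ such that $T_\O$ is Lipschitz on $X$, $T_\O(0)=1$, and
\[
\partial_\geq T_\O(0)=\{x^*/2\},\qquad x^*\in N(0;\O_1).
\]
In particular, the two sides of \eqref{E} are nonempty and disjoint.
\end{Theorem}
{\bf Proof.} Put $z^*:=x^*/2$. Since $F$ is not limited, there is a weak$^*$ null sequence $(y_k^*)$ in $S^*$. For $s\geq0$,
\[
s-\|z^*\|\|F\|\leq\sigma_F(-z^*-sy_k^*)\leq\tfrac12+s.
\]
Hence there is a bounded sequence $s_k\geq1/2$ such that $z^*+u_k^*\in S^*$, where $u_k^*:=s_ky_k^*\xrightarrow{w^*}0$.

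Choose $e$ with $\la z^*,e\ra=1$ and $f_k\in F$ with $\la-u_k^*,f_k\ra\geq1/4$. The vectors $d_k:=f_k-\la z^*,f_k\ra e$ are bounded, lie in $\ker z^*$, and satisfy $\la-u_k^*,d_k\ra\geq1/8$ for large $k$. Adding a suitable multiple of $d_k$ to $e$, and then passing to a subsequence, we obtain a bounded sequence $(v_k)$ with
\[
\la z^*,v_k\ra=1,\qquad\la u_k^*,v_k\ra=-2,\qquad\la u_j^*,v_k\ra\geq-\tfrac12\quad\text{for }j>k.
\]
Let $M:=\sup_{j,k}|\la u_j^*,v_k\ra|\in[2,\infty)$ and $t_k:=M^{-k}$, and define
\[
p_k(x):=1+t_k+\la z^*+u_k^*,x\ra,\qquad g:=\inf_kp_k,\qquad\O:=\{g\leq0\}.
\]
The function $g$ is Lipschitz and $g(0)=1$. Since $g(x+tf)\geq g(x)-t$ for $f\in F$ and $t\geq0$, we have $T_\O\geq g^+$. Proposition~\ref{basic}(iii) gives $T_\O\leq p_k^+$ for all $k$. Thus $T_\O=g^+$.

At $x_k:=t_kv_k$ we have $p_j(x_k)=1+t_j+t_k(1+\la u_j^*,v_k\ra)$. This equals $1$ for $j=k$, and it is at least $1+t_k/2$ for $j\neq k$. The functions $p_j$ have a common Lipschitz constant, so $T_\O=p_k$ near $x_k$. Therefore $z^*+u_k^*\in\Hat\partial T_\O(x_k)\subset\Hat N(x_k;\O_1)$. It follows that $z^*$ belongs to $\partial_\geq T_\O(0)$ and to the cone $N(0;\O_1)$, which then also contains $x^*$.

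Finally, put $p_\infty:=1+\la z^*,\cdot\ra$ and $u_\infty^*:=0$. As $p_k\to p_\infty$ pointwise, at each point $g$ equals $p_k$ for some $k\in\N\cup\{\infty\}$. Let $w_i\to0$, $\ve_i\to0$ and $w_i^*\in\Hat\partial_{\ve_i}T_\O(w_i)$, and choose $k_i$ with $g(w_i)=p_{k_i}(w_i)$. Since $p_k(0)>g(0)$ for every finite $k$, we have $k_i\to\infty$. Also $\|w_i^*-z^*-u_{k_i}^*\|\leq\ve_i$ for large $i$. Hence $w_i^*\xrightarrow{w^*}z^*$, and $\partial_\geq T_\O(0)=\{z^*\}$. $\h$

\begin{Remark}\rm
The weak$^*$ continuity assumption in \cite[Theorem~5.4]{NC} is void when $N(\ox;\O_r)=\{0\}$, and the conclusion may then fail. Let $X=\ell_2$ with its unit vectors $e_k$, let $F=\B$, and let $\O:=\{a_k\mid k\in\N\}$ with $a_k:=(1+1/k)e_k$. Then $T_\O(0)=T_\O(e_k/k)=1$ and $\nabla T_\O(e_k/k)=-e_k$, so $0\in\partial_\geq T_\O(0)\setminus S^*$.

To see that $N(0;\O_1)=\{0\}$, note that $\O_1=\{0\}\cup\bigcup_k\B(a_k;1)$. An $\ve$-normal at $x\in\B(a_k;1)$ lies within $\ve$ of a multiple of $x-a_k$. As $x\to0$ we have $k\to\infty$, so $x-a_k$ tends weakly to zero while its norm tends to one. An $\ve$-normal at $0$ has norm at most $\ve$, because $tv+t^2e_k\in\O_1$ for $\|v\|=1$, $0<t<1$ and large $k$. This proves the claim. We therefore read that theorem with its assumption imposed at one point at least. By Lemma~\ref{lim}, this means that $F$ is limited.
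\end{Remark}

\section{Limiting Subgradients and Nonclosed Enlargements}

It remains to study the inclusion $\partial_\geq T_\O(\ox)\subset N(\ox;\O_r)$. Without continuity, $\O_r$ need not be closed, so a variational principle yields a normal only at a point of $\cl\O_r$. We use a perturbation that is differentiable in the directions of $F$. Under $(\alpha_+)$, this forces the point to lie in $\O_r$. The idea that subdifferentiability makes minimizing sequences converge comes from the theory of nearest points; see \cite{BFi}.

\begin{Lemma}\label{key}
Let $r,\theta,\lambda>0$ and $\gamma:=\theta+2\lambda$. Let $w\in\cl\O_r$ and $x^*\in X^*$ satisfy
\begin{equation}\label{approx}
\la x^*,u-w\ra\leq\theta\|u-w\|+\lambda^2/2\quad\text{for all }u\in\O_r\cap\B(w;4\lambda).
\end{equation}
Assume one of the following:\\[0.5ex]
{\rm\bf(a)} $\O_r\cap\B(w;4\lambda)$ is closed;\\
{\rm\bf(b)} $F$ has property $(\alpha_+)$ and $\sigma_F(-x^*)>\gamma\|F\|$.\\[0.5ex]
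Then $x^*\in\Hat N_\gamma(\ow;\O_r)$ for some $\ow\in\O_r\cap\B(w;2\lambda)$.
\end{Lemma}
{\bf Proof.} In case (b), every functional attains its supremum over $F$: at $0$ if the supremum is zero, and by $(\alpha_+)$ otherwise. By (T1)--(T3), there are a reflexive space $R$ with Fr\'echet differentiable squared norm and an operator $J\colon R\to X$ with $\|J\|\leq1$, such that $F$ lies in the image of a bounded set. In case (a), let $R:=\{0\}$ and $J:=0$.

The inequality in \eqref{approx} holds on the closed set $C:=(\cl\O_r)\cap\B(w;3\lambda)$. Give $X\times R$ the norm $(\|v\|^2+\|y\|^2)^{1/2}$ and define
\[
g(v,y):=-\la x^*,v+Jy\ra+\theta\|v\|+\frac{\theta^2}{\lambda^2}\|y\|^2\quad\text{if }w+v+Jy\in C,
\]
with $g:=\infty$ elsewhere. Then $g$ is lower semicontinuous, $g(0,0)=0$, and
\[
g(v,y)\geq-\frac{\lambda^2}{2}-\theta\|y\|+\frac{\theta^2}{\lambda^2}\|y\|^2\geq-\frac34\lambda^2.
\]
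Let $(\bar v,\bar y)$, $(v_i,y_i)$ and $\mu_i$ be given by (T5), and put
\[
\ow:=w+\bar v+J\bar y,\qquad\psi(y):=\frac{\theta^2}{\lambda^2}\|y\|^2+\sum_i\mu_i\|y-y_i\|^2.
\]
Then $\ow\in C\cap\B(w;2\lambda)$. The function $\psi$ is Fr\'echet differentiable, because the series of derivatives converges uniformly on bounded sets. Since $\|\bar v+v-v_i\|^2-\|\bar v-v_i\|^2\leq2\lambda\|v\|+\|v\|^2$, minimality gives
\begin{equation}\label{min}
\la x^*,v+Jy\ra\leq\gamma\|v\|+\|v\|^2+\psi(\bar y+y)-\psi(\bar y)\quad\text{if }\ow+v+Jy\in C.
\end{equation}
Taking $y=0$ shows that $x^*\in\Hat N_\gamma(\ow;\cl\O_r)$. It remains to prove that $\ow\in\O_r$, which is clear in case (a).

Assume (b). Taking $v=-Jy$ in \eqref{min} and differentiating along lines through $y=0$, we get $|\la\psi'(\bar y),y\ra|\leq\gamma\|Jy\|$ for all $y\in R$. By the Hahn--Banach theorem, $\psi'(\bar y)=J^*b^*$ for some $b^*\in\gamma\B^*$. The functional $z^*:=x^*-b^*$ satisfies $\sigma_F(-z^*)>0$.

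By Proposition~\ref{basic}(ii), there are $\omega_n\in\O$ and $f_n\in F$ with $w_n:=\omega_n-rf_n\to\ow$. Fix $f\in F$ and write $f_n-f=J\xi_n$ with $(\xi_n)$ bounded. For $0<t\leq r$,
\[
w_n+t(f_n-f)=\omega_n-\big((r-t)f_n+tf\big)\in\O_r,
\]
and this point belongs to $C$ when $t$ is small and $n$ is large. Apply \eqref{min} with $v=w_n-\ow$ and $y=t\xi_n$. Fr\'echet differentiability gives
\[
\psi(\bar y+t\xi_n)-\psi(\bar y)=t\la b^*,f_n-f\ra+o(t)
\]
uniformly in $n$. Letting $n\to\infty$, dividing by $t$ and letting $t\downarrow0$, we obtain $\limsup_n\la z^*,f_n-f\ra\leq0$. As $f\in F$ was arbitrary, $\la-z^*,f_n\ra\to\sigma_F(-z^*)>0$. By $(\alpha_+)$, a subsequence of $(f_n)$ converges to some $\bar f\in F$. The corresponding $\omega_n$ converge to $\ow+r\bar f$, which therefore belongs to $\O$. Thus $\ow\in\O_r$. $\h$

\medskip
For continuous $T_\O$, the first conclusion of the next theorem is due to Mordukhovich and Nam \cite{MN11}. The translation argument in its proof is also theirs.

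\begin{Theorem}\label{upper}
Suppose that $\O_r$ is closed around $\ox$, or that $F$ has property $(\alpha_+)$. Then
\[
\partial_\geq T_\O(\ox)\subset N(\ox;\O_r)\quad\text{and}\quad N(\ox;\cl\O_r)\cap S^*=N(\ox;\O_r)\cap S^*.
\]
\end{Theorem}
{\bf Proof.} Let $x^*\in\partial_\geq T_\O(\ox)$, with sequences $x_k$, $x_k^*$, $\ve_k$ as in the definition. Put $\theta_k:=\ve_k+1/k$ and choose $0<\lambda_k<1/k$ such that
\begin{equation}\label{sub}
\la x_k^*,v\ra\leq T_\O(x_k+v)-T_\O(x_k)+\theta_k\|v\|\quad\text{for }\|v\|\leq4\lambda_k.
\end{equation}
The positive numbers $\tau_k:=T_\O(x_k)-r+\lambda_k^2/2$ tend to zero. By Proposition~\ref{basic}(ii), there are $f_k\in F$ with $w_k:=x_k+\tau_kf_k\in\O_r$. Clearly $w_k\to\ox$. For $u\in\O_r$,
\[
T_\O(x_k+u-w_k)=T_\O(u-\tau_kf_k)\leq r+\tau_k=T_\O(x_k)+\lambda_k^2/2.
\]
Hence \eqref{sub} implies \eqref{approx} for $x_k^*,w_k,\theta_k,\lambda_k$. Also $\sigma_F(-x_k^*)\to1$ by Proposition~\ref{basic}(iv). For large $k$, Lemma~\ref{key} gives $x_k^*\in\Hat N_{\theta_k+2\lambda_k}(\ow_k;\O_r)$ with $\ow_k\to\ox$. Thus $x^*\in N(\ox;\O_r)$.

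Now let $x^*\in S^*$ be the weak$^*$ limit of $x_k^*\in\Hat N_{\ve_k}(w_k;\cl\O_r)$, where $w_k\to\ox$ and $\ve_k\to0$. Then \eqref{approx} holds with $\theta_k:=\ve_k+1/k$ and some $0<\lambda_k<1/k$. Weak$^*$ lower semicontinuity of $\sigma_F$ gives $\liminf_k\sigma_F(-x_k^*)\geq1$. Lemma~\ref{key} again yields $x^*\in N(\ox;\O_r)$. The reverse inclusion is immediate. $\h$

\medskip
We now give the main construction. The enlargements are made to fill part of an open half-space densely, relative to a subspace, without containing the corresponding boundary points. This leaves no point at which the normal to the half-space can be attached. A separated family of nearly optimal velocities keeps the targets closed.

\begin{Theorem}\label{ex2}
Suppose that $\spn F\neq X$. Let $x^*\in S^*$ be such that some maximizing sequence for $-x^*$ has no convergent subsequence. Then there are targets $\O$ and $\O'$ whose minimal time functions are finite on $X$, equal to $1$ at $0$ and calm at $0$, and such that
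\[
x^*\in\partial_\geq T_\O(0)\setminus N(0;\O_1),\qquad x^*\in N(0;\cl\O'_1)\setminus\partial_\geq T_{\O'}(0).
\]
\end{Theorem}
{\bf Proof.} \emph{Step 1: a direction transversal to the dynamics.} Let $G:=\cl(F-F)$. The set $E:=\bigcup_nnG$ is a linear subspace containing $F$, and $E\neq X$. Indeed, otherwise $G\supset c\B$ for some $c>0$ by Baire's theorem. Successive approximation would then express each $x\in c\B$ as $\sum_{n\geq0}2^{-n}(f_n-f_n')$ with $f_n,f_n'\in F$. This would give $c\B\subset2F-2F$, contrary to $\spn F\neq X$.

Since $F$ is not compact, $\dim X=\infty$. Perturbing $x^*$ slightly and rescaling, we find $y^*\in S^*$ that is linearly independent of $x^*$. The nonempty open cone $\{x\mid0<\la x^*,x\ra<\la y^*,x\ra\}$ is not contained in $E$. So there is $e\notin E$ with
\[
\la x^*,e\ra=1<\la y^*,e\ra.
\]
Put $Z:=E+\R e$, $p:=1+\la x^*,\cdot\ra$ and $q:=1+\la y^*,\cdot\ra$. The cosets $se+E$, $s\in\R$, are pairwise disjoint, and $x+tF\subset x+E$ for all $x$ and $t$.

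\emph{Step 2: separated velocities.} In this proof, ``maximizing'' refers to $-x^*$. Let
\[
\beta:=\sup\Big\{\inf_{n\neq m}\|f_n-f_m\|\;\Big|\;(f_n)\text{ is maximizing}\Big\},\qquad\rho:=\beta/16.
\]
A sequence in $X$ without convergent subsequences has a uniformly separated subsequence, so $0<\beta<\infty$. Fix irrational numbers $t_k\in(0,1)$, $k\geq1$, strictly decreasing to zero, with $t_k(\|e\|+2\|F\|)\leq\rho$. Put $\tau_{k,n}:=1+t_k+t_k/n$.

For every $k\geq0$ choose a maximizing sequence $(f_{k,n})_{n\geq1}$ whose terms are at mutual distances at least $\beta_k$, where
\begin{equation}\label{beta}
\beta_k>\beta/2\quad(k\geq0),\qquad(1+t_k)\beta_k>\beta\quad(k\geq1).
\end{equation}
By passing to subsequences we can also arrange that
\begin{gather}
\la-x^*,f_{0,n}\ra>1-1/n,\qquad\tau_{k,n}\la-x^*,f_{k,n}\ra>1+t_k\quad(k\geq1),\label{fast}\\
\|f_{k,n}-f_{j,m}\|\geq\beta/4\quad\text{for }(k,n)\neq(j,m).\label{sep}
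\end{gather}
To do so, list the pairs so that $(k,n)$ precedes $(k,n+1)$, and select one term at a time. An open ball of radius $\beta/4$ contains at most one term of the $k$th sequence. Hence \eqref{fast} and \eqref{sep} exclude only finitely many terms at each stage.

\emph{Step 3: the targets.} Let $(s_n)$ enumerate the rational numbers without repetition. For $k,n\geq1$ put
\[
A_n:=\{x\in s_ne+nG\mid\|x\|\leq\rho,\ \la x^*,x\ra\leq-1/n\},\qquad\omega_{k,n}:=t_ke+\tau_{k,n}f_{k,n}.
\]
Define
\begin{gather*}
P':=\bigcup_n(A_n+f_{0,n}),\qquad P:=P'\cup\{\omega_{k,n}\mid k,n\geq1\},\\
\O':=\{q\leq0\}\cup P',\qquad\O:=\{q\leq0\}\cup P.
\end{gather*}
Each set $A_n+f_{0,n}$ is closed and lies in $\B(f_{0,n};\rho)$, and $\omega_{k,n}\in\B(f_{k,n};\rho)$. By \eqref{sep}, these balls are at mutual distances at least $\beta/8$. Therefore $P$, $P'$, $\O$ and $\O'$ are closed.

By \eqref{fast}, there are $\eta_n>0$ such that
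\begin{equation}\label{neg}
p\leq-\eta_n\ \text{ on }A_n+f_{0,n},\qquad p(\omega_{k,n})<0.
\end{equation}
Proposition~\ref{basic}(iii) gives $T_P\geq p$, $T_\O=\min\{q^+,T_P\}$ and $T_{\O'}=\min\{q^+,T_{P'}\}$. Consequently,
\begin{equation}\label{sand}
\min\{p,q\}\leq T_\O\leq T_{\O'}\leq q^+.
\end{equation}
So both functions are finite on $X$, equal to $1$ at $0$, and calm at $0$.

Let $V:=\{x\in Z\mid\|x\|<\rho,\ \la x^*,x\ra<0\}$, a relatively open subset of $Z$. Given $se+d\in V$ with $d\in E$, choose $n_j\to\infty$ with $s_{n_j}\to s$. Then $s_{n_j}e+d\in A_{n_j}$ for large $j$. Since $A_n\subset\O'_1$, we obtain
\begin{equation}\label{dense}
V\subset\cl\O'_1\subset\cl\O_1.
\end{equation}

\emph{Step 4: if $T_P(w)\leq1$, then $w\in Z$ and $\la x^*,w\ra<0$.} The coset $w+E$ meets $P$, so it is either some $s_ne+E$ or some $t_ke+E$. In the first case its intersection with $P$ is $A_n+f_{0,n}$. Then \eqref{neg} gives $p(w)+\eta_n\leq T_P(w)\leq1$, as required.

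In the second case the intersection is $\{\omega_{k,n}\mid n\geq1\}$, with $k$ fixed. We know that $p(w)\leq1$. Suppose that $p(w)=1$. For each $j\in\N$ there are $g_j\in F$ and $n_j$ with
\begin{equation}\label{reach}
w+(1+1/j)g_j=\omega_{k,n_j}.
\end{equation}
Applying $p$, we get $(1+1/j)\la-x^*,g_j\ra=1-p(\omega_{k,n_j})$, and hence $0<-p(\omega_{k,n_j})\leq1/j$. It follows that $n_j\to\infty$ and that $(g_j)$ is maximizing. By \eqref{reach},
\[
g_j-(1+t_k)f_{k,n_j}\to t_ke-w.
\]
Pass to a subsequence along which $n_j$ strictly increases. By \eqref{beta}, the mutual distances in a tail of $(g_j)$ are then bounded below by a number greater than $\beta$. This contradicts the definition of $\beta$.

\emph{Step 5: $x^*$ belongs to neither $N(0;\O_1)$ nor $N(0;\O'_1)$.} Let $\Theta$ be $\O_1$ or $\O'_1$. Let $z^*$ be the weak$^*$ limit of $z_j^*\in\Hat N_{\ve_j}(w_j;\Theta)$, where $w_j\to0$ and $\ve_j\to0$.

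If $q(w_j)\leq1$ for infinitely many $j$, then $w_j+\ker y^*\subset\Theta$ for those $j$, so $z^*$ vanishes on $\ker y^*$. Otherwise $T_P(w_j)\leq1$ for large $j$, and Step~4 gives $w_j\in V$ for large $j$. Then $z^*$ vanishes on $Z$ by \eqref{dense}. In both cases $z^*\neq x^*$.

\emph{Step 6: $x^*\in\partial_\geq T_\O(0)$.} At $x_k:=t_ke$ we have
\[
T_\O(x_k)\leq\inf_n\tau_{k,n}=1+t_k=p(x_k)<q(x_k).
\]
By \eqref{sand}, $T_\O\geq p$ near $x_k$, with equality at $x_k$. Thus $x^*\in\Hat\partial T_\O(x_k)$, while $x_k\to0$ and $T_\O(x_k)\downarrow1$.

\emph{Step 7: $x^*\in N(0;\cl\O'_1)$.} There is $v\in Z$ with $\la x^*,v\ra=0<\la y^*,v\ra$. Otherwise $y^*=\la y^*,e\ra x^*$ on $Z\supset F$, which would give $\sigma_F(-y^*)>1$. For small $t>0$ we have $tv\in\cl V\subset\cl\O'_1$. Since $q(tv)>1$, \eqref{sand} shows that near $tv$ the set $\cl\O'_1$ lies in $\{p\leq1\}$. Hence $x^*\in\Hat N(tv;\cl\O'_1)$, and we let $t\downarrow0$.

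\emph{Step 8: $x^*\notin\partial_\geq T_{\O'}(0)$.} Suppose that $x^*$ is the weak$^*$ limit of $z_j^*\in\Hat\partial_{\ve_j}T_{\O'}(w_j)$, where $w_j\to0$, $\ve_j\to0$ and $1\leq T_{\O'}(w_j)\to1$. By Step~5, the equality $T_{\O'}(w_j)=1$ holds only finitely often. The same is true of $T_{\O'}(w_j)=q(w_j)$, since this equality implies $\|z_j^*-y^*\|\leq\ve_j$.

Thus $1<T_{\O'}(w_j)=T_{P'}(w_j)$ for large $j$. As in Step~4, $w_j$ lies in some coset $s_ne+E$, and $T_{P'}(w_j)\geq p(w_j)+\eta_n$. We can therefore choose $t$, and then $f\in F$, such that
\[
\max\{0,\la x^*,w_j\ra\}<t<T_{\O'}(w_j)-1,\qquad\la x^*,w_j+tf\ra<0.
\]
For large $j$ we have $w_j+tf\in V$. By \eqref{dense}, this point is the limit of a sequence $u_i\in\O'_1$. Then $u_i-tf\to w_j$, while
\[
T_{\O'}(u_i-tf)\leq1+t<T_{\O'}(w_j).
\]
So $T_{\O'}$ is not lower semicontinuous at $w_j$, and it has no $\ve_j$-Fr\'echet subgradient there. This contradiction completes the proof. $\h$

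\medskip
Theorems~\ref{upper} and \ref{ex2} together give the following.

\begin{Corollary}
Suppose that $\spn F\neq X$. The inclusion $\partial_\geq T_\O(\ox)\subset N(\ox;\O_r)$ holds for every target $\O$ and every $\ox$ with $0<r=T_\O(\ox)<\infty$ if and only if $F$ has property $(\alpha_+)$.
\end{Corollary}

For instance, the inclusion fails for some target in $\ell_2$ when $F$ is the cylinder given by $x_1=0$, $|x_2|\leq1$ and $\sum_{n\geq3}x_n^2\leq1$. The assumption $\spn F\neq X$ cannot be omitted, since all enlargements are closed when $0$ is interior to $F$.

\section{Limiting Subgradients with and without Continuity}

We can now characterize the validity of \eqref{E}. In this section $X$ is any Banach space and $F$ is any dynamics. A \emph{pair} $(\O,\ox)$ consists of a target and a point with $0<r:=T_\O(\ox)<\infty$.

\begin{Theorem}\label{main1}
The following are equivalent:\\[0.5ex]
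{\rm\bf(i)} $F$ is limited.\\
{\rm\bf(ii)} Formula \eqref{E} holds for every pair with $\O_r$ closed around $\ox$.\\
{\rm\bf(iii)} Formula \eqref{E} holds for every pair with $T_\O$ continuous around $\ox$.\\
{\rm\bf(iv)} Formula \eqref{E} holds for every pair with $T_\O$ Lipschitz on $X$.
\end{Theorem}
{\bf Proof.} Proposition~\ref{lower} and Theorem~\ref{upper} give (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear. Since $F\neq\{0\}$, the set $S^*$ is nonempty, so Theorem~\ref{ex1} gives (iv)$\Rightarrow$(i). $\h$

\begin{Theorem}\label{main2}
The following are equivalent:\\[0.5ex]
{\rm\bf(i)} $F$ is limited and has property $(\alpha_+)$.\\
{\rm\bf(ii)} $\partial_\geq T_\O(\ox)=N(\ox;\O_r)\cap S^*$ for every pair.\\
{\rm\bf(iii)} $\partial_\geq T_\O(\ox)=N(\ox;\cl\O_r)\cap S^*$ for every pair.\\[0.5ex]
The equivalence persists if {\rm(ii)} and {\rm(iii)} are required only of pairs for which $T_\O$ is finite on $X$ and calm at $\ox$.
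\end{Theorem}
{\bf Proof.} By Proposition~\ref{lower} and Theorem~\ref{upper}, (i) implies (ii) and (iii). Conversely, assume the restricted form of (ii) or of (iii). The function in Theorem~\ref{ex1} is Lipschitz and has closed sublevel sets, so $F$ must be limited.

Suppose that $(\alpha_+)$ fails. Then $\dim X=\infty$, and by (T4) the limited set $\cl(F-F)$ has empty interior. Baire's theorem gives $\spn F=\bigcup_nn(F-F)\neq X$. Theorem~\ref{ex2} now contradicts the restricted forms of both (ii) and (iii). $\h$

\medskip
The class of dynamics in Theorem~\ref{main2} contains the compact dynamics and is contained in the limited ones. Our last theorem shows that in a given space either both inclusions are equalities or both are strict.

\begin{Theorem}\label{main3}
For a Banach space $X$, the following are equivalent:\\[0.5ex]
{\rm\bf(i)} $X$ is a Gelfand--Phillips space.\\
{\rm\bf(ii)} For every limited dynamics in $X$, formula \eqref{E} holds for every pair.\\
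{\rm\bf(iii)} Every dynamics in $X$ for which \eqref{E} holds for every pair is compact.
\end{Theorem}
{\bf Proof.} Under (i), limited dynamics are compact, and Theorem~\ref{main2} gives (ii) and (iii).

Suppose that (i) fails. Then some limited set contains a uniformly separated sequence, which by (T4) may be taken weakly Cauchy. Its consecutive differences $g_n$ form a limited, weakly null sequence with $\inf_n\|g_n\|>0$. Fix $e\in X$ and $e^*\in X^*$ with $\la e^*,e\ra=1$. Replacing $g_n$ by $g_n-\la e^*,g_n\ra e$ and dropping finitely many terms, we may also assume $\la e^*,g_n\ra=0$. The dynamics
\[
F_1:=e+\cl{\rm co}\{g_n\mid n\in\N\}
\]
is limited, and it is weakly compact by Krein's theorem. Since $e^*=1$ on $F_1$, the sequence $(e+g_n)$ is maximizing for $e^*$. It has no convergent subsequence, so $F_1$ lacks $(\alpha_+)$. By Theorem~\ref{main2}, (ii) fails.

The closed linear span of $F_1$ is separable. By (T3), it has an equivalent Kadec--Klee norm $|\cdot|$, which we scale so that $\la e^*,y\ra\leq|y|$. Put
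\[
F_2:=\{tf\mid t\geq0,\ f\in F_1,\ |tf|\leq1\}.
\]
Here $t=\la e^*,tf\ra\leq1$, so $F_2$ is the intersection of $[0,1]F_1$ with the unit ball of $|\cdot|$. Hence $F_2$ is convex, weakly compact and limited. It is not compact, because it contains a positive multiple of $F_1$.

Let $f_n\in F_2$ satisfy $\la-x^*,f_n\ra\to\sigma_{F_2}(-x^*)=1$. Passing to a subsequence, assume that $f_n$ converges weakly to $f\in F_2$. Then $\la-x^*,f\ra=1$, so $f\neq0$. Since $f/|f|\in F_2$, maximality gives $|f|=1$. Weak lower semicontinuity of the norm yields $|f_n|\to1$, and so $f_n\to f$ in norm. Thus $F_2$ has $(\alpha_+)$, and (iii) fails by Theorem~\ref{main2}. $\h$

\begin{Example}\rm
Both phenomena occur for familiar subsets of $X=\ell_\infty$.

The unit ball of $c_0$ is limited in $\ell_\infty$ by Phillips' lemma; see \cite{D}. The vectors $e_1+e_n$, $n\geq2$, maximize the first coordinate on it, so it lacks $(\alpha_+)$. For this dynamics, \eqref{E} holds whenever $T_\O$ is continuous around $\ox$, but it fails for some $T_\O$ that is finite on $X$ and calm at $\ox$.

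Now let $F$ be the unit ball of a subspace of $\ell_\infty$ isometric to $\ell_2$. Weak$^*$ null sequences in $\ell_\infty^*$ are weakly null, and $\ell_\infty$ has the Dunford--Pettis property \cite{G}. Hence the weakly compact set $F$ is limited. It has $(\alpha_+)$ by uniform convexity. Thus \eqref{E} holds for every pair, although $F$ is not compact.
\end{Example}

\end{document}
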